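# Beyond a Factor of Two: Iteration Bounds for Partition-based Average-Linkage Clustering in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact average-linkage clustering can be distributed by merging all mutual nearest neighbors in each iteration. This takes $L$ iterations, where $L$ is the depth of the dependency DAG of the merges. Wang, Narasayya, He and Chaudhuri proved that their algorithm PACk needs at most $\lceil L/2\rceil$ iterations on metric inputs. We prove stronger bounds for the same algorithm on $n$ items of a metric space, with all pairwise distances available. Let $\Delta$ be the ratio of the largest merge distance to the smallest.

With its published radius factor 10, PACk needs at most $\lceil L/5\rceil+14\ln\Delta$ iterations, and the constant 5 is optimal. With radius factor $\rho\ge32$, it needs $O(L/\rho)+\log_2n$ iterations, whatever $\Delta$ is. In metrics of fixed dimension $\delta$, with partitions and edge lists limited to a sufficiently large size $k$, it needs $O((1+L/k^{1/\delta})\log 2\Delta)$ iterations. No rule for choosing partitions of that size improves the term $L/k^{1/\delta}$ by more than a constant factor in the worst case.

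## 1 INTRODUCTION

Agglomerative hierarchical clustering (AHC) with average linkage is a standard tool for deduplication. It repeatedly merges the two clusters of least average distance, until that distance exceeds a threshold. A distributed implementation shuffles data in every iteration, so the number of iterations is a main component of its cost.

The basic distributed algorithm, MutualNN [7], merges all pairs of mutual nearest neighbors at once. Wang et al. [12] showed that it takes $L$ iterations, where $L$ (their $len_{max}$) is the length of the longest chain of dependent merges. Their algorithm PACk resolves dependent merges inside partitions, which are built from balls of radius $\rho=10$ times a second-nearest-neighbor distance. Their main performance theorem [12, Theorem 5] bounds its iterations by $\lceil L/2\rceil$ on metric inputs. To our knowledge, this is still the best guarantee relative to MutualNN for exact average linkage in metric spaces.

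That theorem leaves two questions open. The first is whether partitioning provably saves more than a factor of two. The second concerns memory. The implemented version of PACk limits the partition size, and its guarantee [12, Corollary 1] assumes that the limit never cuts a ball short. Such a ball can contain the whole input, even on a line.

We address both questions for metric inputs. Let $T$ be the number of iterations of PACk, and let $\Delta$ be the ratio of the largest merge distance to the smallest. Our contributions are as follows.

1. For $\rho=10$ we prove $T\le\lceil L/5\rceil+14\ln\Delta$. For every even integer $\rho$ we prove $T\le\lceil 2L/\rho\rceil+O(\rho\log\Delta)$ (Theorem 1).
2. For $\rho\ge32$ we prove $T\le 2L/\lfloor\rho/32\rfloor+\log_2n$, with no dependence on $\Delta$ (Theorem 2).
3. In fixed dimension $\delta$, with a sufficiently large size limit $k$, we prove $T=O((1+L/k^{1/\delta})\log2\Delta)$ (Theorem 3). Up to the logarithm, the saving is polynomial in the memory of one machine.
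4. We prove that the coefficient $2/\rho$ is exact and that additive logarithmic terms are necessary. We also prove that every partitioning rule of size $k$ can be forced to take $\Omega(L/k^{1/\delta})$ iterations in dimension $\delta$, and $L$ iterations in general metrics (Theorem 4).

Like the theorem they strengthen, the first two results do not bound partition sizes. The constants in the third are very large, so it is an asymptotic statement.

Section 2 gives background and Section 3 specifies PACk. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses related work and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Distances and Labels

The input is a set $V$ of $n$ items with distinct labels, a metric $d$ on $V$, and a threshold $\theta$. Distinct items have positive distance, and all pairwise distances are available to the algorithm.

For nonempty sets $A,B$, possibly overlapping, $d(A,B)$ is the mean distance between independent uniform items of $A$ and $B$. Taking expectations gives the triangle inequality for sets. If $Z$ is a disjoint union of sets $Z_i$, then $d(A,Z)$ is the size-weighted average of the $d(A,Z_i)$.

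Ties are broken as in [12]. The label of a set is the largest label in it. For disjoint $A,B$, the *weight* $w(A,B)$ is the triple consisting of $d(A,B)$, the smaller label and the larger label. Triples are compared lexicographically. For $Z$ disjoint from $A$,

$$w(A,Z)\ge\min_i w(A,Z_i).\tag{1}$$

Indeed, either $d(A,Z)$ exceeds the least $d(A,Z_i)$, or all these distances agree and $Z$ has the label of some $Z_i$.

### 2.2 Agglomerative Hierarchical Clustering

Centralized AHC starts from singletons and merges the pair of least weight as long as its distance is at most $\theta$. We call the singletons and the merged clusters *nodes*, and write $Z^P$ for the parent of a node $Z$. Any two nodes are nested or disjoint.

A merged cluster $C$ with children $A,B$ has weight $w(C)=w(A,B)$ and *height* $\eta(C)=d(A,B)$. Singletons have height 0. By (1), the weights of successive merges strictly increase. We assume there is at least one merge, and let $\Delta$ be the ratio of the largest to the smallest height of a merged cluster.

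The pairs of items whose smallest common node is $Z$ have mean distance $\eta(Z)$. Hence, for independent uniform items $u,v$ of a node $C$,

$$d(C,C)=\mathbb E\,\eta(\text{smallest node containing }u,v)\le\eta(C).\tag{2}$$

By averaging, a merged cluster $C$ with children $A,B$ satisfies

$$d(X,Y)\le\eta(C)\quad\text{for all }X,Y\in\{A,B,C\}.\tag{3}$$

## 3 THE PACk ALGORITHM

### 3.1 Intuition

A merge of height $\eta$ with at most $t$ unresolved dependency levels waits only for clusters within distance about $2t\eta$. A radius factor near $2t$ should therefore resolve $t$ levels at once. The difficulty is that radii are set by current neighbor distances, which may be far smaller than $\eta$. We show that a small radius always points to an unfinished prerequisite of small height, and we bound how often this can happen along the history of one merge.

### 3.2 Partitioning

We call the clusters present at the start of an iteration *members*. A *hub* is the member with the smaller label in a pair of mutual nearest neighbors. PACk builds a partition for each hub, merges inside each partition, keeps the maximal resulting clusters, and recomputes their distances.

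Every member of a partition carries a list of neighbors with their exact distances. It also carries a *wildcard*, a lower bound on its distance to all unlisted members. There are two partitioning rules.

**Radius rule** ([12, Algorithm 5], where $\rho=10$). Let $r(x)$ be $\rho$ times the distance from $x$ to its second nearest member, or $\infty$ if there is none. For a hub $h$, put

$$r_{hub}(h)=\max\{r(x)+d(x,h):\ d(x,h)\le r(x)\},$$

where $x=h$ contributes $r(h)$. The partition consists of $h$ and all members within distance $r_{hub}(h)$ of it. Each of them lists all members within distance $r_{hub}(h)$ of itself, and its wildcard is at least $r_{hub}(h)$.

**Size rule** ([12, Algorithm 6], with $k_N=k_L=k$). The partition consists of $h$ and its $k$ nearest members. Each of them lists its own $k$ nearest members. The wildcard is at least the last listed distance, and is $\infty$ if nothing is unlisted.

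### 3.3 Distance-Aware Merging

The *view* of a partition is the global clustering modified by that partition's own merges. Let $A$ and $Z$ be distinct clusters of the view, with $A$ made of members of the partition. We read the averaging rules of [12, Section 3.3] as applying to each cluster's own list, which gives

$$b_L(A,Z)=\sum_{a\subseteq A,\ z\subseteq Z}\frac{|a||z|}{|A||Z|}\,\ell(a,z).$$

The sum is over members. Here $\ell(a,z)=d(a,z)$ if $a$ lists $z$, and otherwise $\ell(a,z)$ is the wildcard of $a$. The upper bound $b_U(A,Z)$ uses $\infty$ in place of wildcards.

A cluster $B$ is *certified* for $A$ if $b_U(A,B)\le\theta$ and $b_U(A,B)<b_L(A,Z)$ for every other $Z$. Ties are broken by labels as in Section 2.1. The partition merges two of its clusters whenever each is certified for the other, until no such pair remains. Every such pair is a pair of mutual nearest neighbors in the view.

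## 4 ANALYSIS OF CORRECTNESS AND PERFORMANCE

Section 4.1 recalls the Cluster DAG. Section 4.2 gives a condition under which one partition completes many dependency levels. Sections 4.3 to 4.5 apply it to the two rules.

### 4.1 Cluster DAG and Correctness

The Cluster DAG of [12] has an edge from each node to its parent. It also has a *weight edge* $Z^P\to C$ whenever $Z^P$ is disjoint from the merged cluster $C$ and $w(A,Z)<w(C)$ for a child $A$ of $C$.

A *prerequisite* of $C$ is a node with a nonempty path to $C$. Let $len(C)$ be the largest number of edges on a path ending at $C$, and let $L=\max_C len(C)$. The two lemmas of this subsection are forms of facts in [7, 12], proved here for completeness.

**Lemma 1.** *Let $A$ be a child of $C$, and let $Z$ be a node disjoint from $A$ with $w(A,Z)<w(C)$. Then $Z^P$ exists, is a prerequisite of $C$, and has smaller weight than $C$.*

*Proof.* Consider centralized AHC just before it forms $C$, when $w(C)$ is the least weight. By (1), $Z$ is not a union of current clusters. So $Z$ is a proper subset of a current cluster $M\ne A$, and $Z^P\subseteq M$ was formed earlier. If $M$ is the sibling of $A$, parent edges lead from $Z^P$ to $C$. Otherwise $Z^P\to C$ is a weight edge. □

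In particular, weights increase along DAG edges between merged clusters, and heights never decrease along any edge.

Given a partition $F$ of $V$ into nodes, call a node *generated* if it is contained in a member of $F$. We call $F$ a *frontier* if all prerequisites of generated nodes are generated.

**Lemma 2.** *Let $F$ be a frontier.*

*(a) If $C$ is ungenerated and all its prerequisites are generated, then its children are mutual nearest members of $F$.*

*(b) If $A,B$ are mutual nearest members and $d(A,B)\le\theta$, then they are siblings, and merging them gives a frontier.*

*Proof.* (a) The children are generated and their parent is not, so they are members. If a member $Z$ had $w(A,Z)<w(C)$ for a child $A$, Lemma 1 would give an ungenerated prerequisite $Z^P$.

(b) Since $d(A,B)\le\theta$, at least one of $A,B$ has a parent. Suppose that $C=A\cup B'$ is the earliest such parent. Lemma 1 gives $w(A,B')\le w(A,B)$, since otherwise $B^P$ would be earlier. The set $B'$ is a union of members, so by (1) it contains the nearest member $B$ of $A$. Proper containment would again make $B^P$ earlier, so $B'=B$.

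Suppose a weight edge $Z^P\to C$ had $Z^P$ ungenerated. Then $Z$ would be a union of members other than $A,B$. By (1), this contradicts mutual nearness. □

By induction, every view is a frontier. So is the clustering after each iteration, because its generated nodes are those generated in some view. Hence PACk performs only merges of centralized AHC.

**Definition 1 (Cone and Base).** *Let $C$ be ungenerated in $F$. Its* cone *consists of $C$ and its ungenerated prerequisites. Its* base *is the set of members contained in a cone node. Its* depth *$len(C,F)$ is the largest number of nodes on a path in the cone.*

We will use three consequences.

- Every base member is a child of a cone node.
- The base contains a hub, by Lemma 2(a) applied to the cone node of least weight.
- An iteration generates $C$ only if a single partition contains its whole base, because every view is a frontier.

### 4.2 Progress within One Partition

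We first bound the extent of a cone. For a member $x$, let $\nu(x)$ be its distance to the nearest other member.

**Lemma 3.** *Let a merged cluster $C'$ have a path of $j$ edges to $C$, and let $Y$ be a child of $C'$. If $j\ge1$, some child $X$ of $C$ has $d(X,Y)\le2j\,\eta(C)$. For all $j\ge0$, both $d(C,Y)$ and $d(C,C')$ are at most $(2j+1)\eta(C)$.*

*Proof.* For an edge $C_1\to C_2$ between merged clusters, some child of $C_2$ is within $2\eta(C_2)$ of both children of $C_1$. For a parent edge, take $C_1$ itself and use (3). For a weight edge, take the child $A$ in its definition and use $d(A,Z)\le\eta(C_2)$ together with (3). Summing along the path gives the first claim. The others follow from (3) and averaging over $Y$. □

**Lemma 4.** *If $len(C,F)\le t$ and $x$ is in the base of $C$, then some cone node $Z$ has $\eta(Z)\le\nu(x)$ and $d(x,Z)\le t\,\nu(x)$.*

*Proof.* Put $x_0=x$. While $\eta(x_j^P)>\nu(x)$, let $x_{j+1}$ be the nearest member to $x_j$. Successive distances do not increase, so $d(x_j,x_{j+1})\le\nu(x)$. By Lemma 1, $x_{j+1}^P$ exists and is a prerequisite of $x_j^P$. It is ungenerated, so it lies in the cone. The process therefore stops at some $j\le t-1$. Take $Z=x_j^P$. By (3), $d(x,Z)\le(j+1)\nu(x)$. □

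Next we show that the distance bounds suffice to execute a whole cone. This needs care, because a local merge can combine a listed neighbor with an unlisted one.

**Lemma 5.** *Let $len(C,F)\le t$, and let $D$ be the largest distance between distinct base members. Let*

$$R>\min\{2D,\ (2t-1)\eta(C)\}.$$

*Suppose a partition contains the base, and each base member lists all members within distance $R$ and has wildcard at least $R$. Then the partition generates $C$.*

*Proof.* Put $\eta=\eta(C)$. Averaging gives $D\ge\eta$, so $R>\eta$. Suppose the final view does not generate $C$. Among the cone nodes it does not generate, let $C'=A\cup B$ have least weight. By Lemma 2(a), $A$ and $B$ are mutual nearest clusters of that view. We show that $B$ is certified for $A$. The symmetric argument then shows that the partition could not have stopped.

In this proof, "member" refers to $F$. Call a union $Z$ of members, disjoint from $A$, *exact* if $d(a,z)\le R$ for all members $a\subseteq A$ and $z\subseteq Z$. In that case $b_L(A,Z)=b_U(A,Z)=d(A,Z)$. Every member of $A$ lies at most $t-1$ parent edges below $A$, and likewise for $B$. By (3), each parent edge into a cone node spans distance at most $\eta$.

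(i) *$B$ is exact.* The relevant members lie in the base, so $d(a,z)\le D$. Passing through $A$ and $B$ also gives $d(a,z)\le(2t-1)\eta$.

(ii) *Let $Z$ be a node disjoint from $A$ and ungenerated in $F$, with a child $Y$ such that $w(A,Y)<w(C')$. Then $Z$ is exact.* By Lemma 1, $Z$ is a prerequisite of $C'$, so again $d(a,z)\le D$. Moreover, $z$ lies at most $t-2$ parent edges below a child $Y'$ of $Z$, and $d(A,Y')\le d(A,Y)+d(Y,Y')\le2\eta$. Hence

$$d(a,z)\le(t-1)\eta+2\eta+(t-2)\eta=(2t-1)\eta.$$

(iii) *A member $z$ outside $A$ that is not exact has $b_L(A,z)>\eta$.* Some member $a\subseteq A$ has $d(a,z)>R$. Every other member $a'\subseteq A$ has $d(a,a')\le\min\{D,(2t-2)\eta\}$, so $d(a',z)>\eta$. The wildcards also exceed $\eta$. Thus every value averaged in $b_L(A,z)$ exceeds $\eta$.

Now let $Z\ne A,B$ be a cluster of the view, so $w(A,Z)>w(C')$. Start with the single piece $Z$. Replace a piece by its children whenever it is not a member and both children $Y$ satisfy $w(A,Y)>w(C')$. Equality of these weights cannot occur, since $Y$ and $B$ have different labels.

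Every final piece is at distance at least $\eta(C')$ from $A$. By (ii) and (iii), it is exact or has lower bound greater than $\eta\ge\eta(C')$. If all pieces are exact, then $Z$ is exact and the true weights are compared. Otherwise averaging gives $b_L(A,Z)>\eta(C')=b_U(A,B)$. In both cases the comparison favors $B$. Since $\eta(C')\le\theta$, $B$ is certified. □

**Lemma 6.** *Let $C,t,D$ be as in Lemma 5. Under the radius rule, the iteration generates $C$ if some base member $x$ satisfies both of the following:*

- *$\rho\,\nu(x)\ge d(x,y)$ for every other base member $y$;*
- *$\rho\,\nu(x)>\min\{2D,(2t-1)\eta(C)\}$.*

*Proof.* Let $h$ be a hub in the base. Since $r(x)\ge\rho\,\nu(x)$, the member $x$ takes part in the maximum defining $r_{hub}(h)$. By the triangle inequality, the partition of $h$ contains the base. Apply Lemma 5 with $R=\rho\,\nu(x)$. □

For $\rho>1$, Lemma 6 shows that every node of depth 1 is generated, so PACk terminates. We write $\tau(C)$ for the iteration that generates the merged cluster $C$.

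### 4.3 Number of Iterations with the Radius Rule

**Theorem 1.** *Let $t\ge1$ be an integer, and let $0<\varepsilon<1$ satisfy $\rho(1-\varepsilon)>2t-1+\sqrt\varepsilon$. On every metric input, PACk with the radius rule has*

$$T\le\lceil L/t\rceil+\varepsilon^{-1}\ln\Delta.$$

*In particular, $T\le\lceil L/5\rceil+14\ln\Delta$ for $\rho=10$, and $T\le\lceil L/t\rceil+5t\ln\Delta$ for $\rho=2t$.*

The special cases take $\varepsilon=1/14$ and $\varepsilon=1/(5t)$. For $\rho=10$, the bound is smaller than $\lceil L/2\rceil$ once $L\ge47\ln\Delta+3$. The idea is that a cone of depth at most $t$ survives an iteration only if its heights differ noticeably.

**Lemma 7.** *Under the assumptions of Theorem 1, suppose that $len(C,F)\le t$ and every cone node has height at least $(1-\varepsilon)\eta(C)$. Then the iteration generates $C$.*

*Proof.* Scale so that $\eta(C)=1$, and let $A,B$ be the children of $C$. By Lemma 4, every base member has $\nu(x)\ge1-\varepsilon$.

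Choose a member $x\subseteq A$ with probability $|x|/|A|$. Then $\mathbb E\,d(x,A)\le1$ and $\mathbb E\,d(x,B)=1$. So some $x$ satisfies

$$\sqrt\varepsilon\,d(x,A)+\big(d(x,B)-1+\varepsilon\big)\le\sqrt\varepsilon+\varepsilon.$$

Both summands are nonnegative, because $d(x,B)\ge\nu(x)$. Hence $d(x,A)$ and $d(x,B)$ are both at most $1+\sqrt\varepsilon$. By Lemma 3, every base member is within distance $2t-1+\sqrt\varepsilon<\rho\,\nu(x)$ of $x$. Lemma 6 applies. □

*Proof of Theorem 1.* Start from a node $C$ with $\tau(C)=T$. While $\tau(C)\ge2$, let $F$ be the frontier at the start of iteration $\tau(C)-1$. That iteration does not generate $C$, so Lemma 7 leaves two cases.

- If $len(C,F)>t$, move to a cone node with a path of $t$ edges to $C$.
- Otherwise, move to a cone node of height less than $(1-\varepsilon)\eta(C)$.

Each move goes to a prerequisite and lowers $\tau$ by at most 1. So the process ends, after at least $T-1$ moves. Neither $len$ nor height increases along the way. There are therefore at most $\lfloor(L-1)/t\rfloor=\lceil L/t\rceil-1$ moves of the first kind, and at most $\varepsilon^{-1}\ln\Delta$ of the second. □

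### 4.4 A Bound Independent of the Range of Heights

**Theorem 2.** *Let $t\ge1$ be an integer and let $\rho\ge32t$. On every metric input, PACk with the radius rule has*

$$T\le2L/t+\log_2n.$$

The idea is that a surviving cone of small depth contains two unfinished merges that are far apart relative to their heights. We trace both backwards. If the two histories meet, one of them contains a long dependency path, which we charge to $L$. If they do not, the number of nodes doubles.

*Proof.* We give *pointers* to every merged cluster $C$ with $\tau(C)\ge2$. Let $F$ be the frontier at the start of iteration $\tau(C)-1$.

If $len(C,F)>t$, give $C$ one *long* pointer, to a cone node with a path of $t$ edges to $C$.

Otherwise, let $x,y$ be distinct base members at the largest distance $D$, and put $s=2D/\rho$. Lemma 3 gives $D\le4t\,\eta(C)$, so

$$s\le\frac{D}{16t}\le\frac{\eta(C)}4.\tag{4}$$

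The iteration does not generate $C$, so Lemma 6 gives $\nu(x),\nu(y)\le s$. Lemma 4 supplies cone nodes $Z_x,Z_y$ of height at most $s$, with $d(x,Z_x)\le ts$ and $d(y,Z_y)\le ts$. Give $C$ *short* pointers to both.

Define $\Phi(C)=\tau(C)-2\,len(C)/t$. The pointers have the following properties.

- Every pointer from $C$ leads to a prerequisite within distance $3t\,\eta(C)$, by Lemma 3, and lowers $\tau$ by at most 1.
- A long pointer raises $\Phi$ by at least 1.
- A short pointer lowers $\Phi$ by at most 1, and divides the height by at least 4.

Let $Q(C)$ be the set of nodes reachable from $C$ by pointers, including $C$. We prove by induction on weight that

$$|Q(C)|+1\ge2^{\Phi(C)}.\tag{5}$$

If $\tau(C)=1$, then $\Phi(C)<1$ and (5) holds. If another node $C'\in Q(C)$ has $\Phi(C')\ge\Phi(C)$, then (5) follows from $Q(C')\subseteq Q(C)$.

In the remaining case, every nonempty pointer path from $C$ has more short pointers than long ones. In particular, $C$ has short pointers; let $x,y,D,s$ be as above. On a pointer path from $Z_x$, every prefix has at least as many short pointers as long ones. So its $i$-th short pointer leaves a node of height at most $s/4^{i-1}$, and its $i$-th long pointer leaves a node of height at most $s/4^i$. Every $Z\in Q(Z_x)$ therefore satisfies

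$$d(x,Z)\le ts+3ts\left(\tfrac43+\tfrac13\right)=6ts.$$

The same holds for $y$ and $Q(Z_y)$. By (4), $12ts<D$, so $Q(Z_x)$ and $Q(Z_y)$ are disjoint. Neither contains $C$, and hence

$$|Q(C)|+1\ge(|Q(Z_x)|+1)+(|Q(Z_y)|+1)\ge2\cdot2^{\Phi(C)-1}.$$

This proves (5). There are at most $n-1$ merged clusters, so $\Phi(C)\le\log_2n$ for all of them. □

### 4.5 Number of Iterations with the Size Rule

We say that the input has *dimension $(\kappa,\delta)$*, with $\kappa,\delta\ge1$, if for all $R\ge\sigma>0$ every ball of radius $R$ in $V$ is covered by at most $\kappa(R/\sigma)^\delta$ balls of radius $\sigma$. All balls are centered at items. Subsets of a $\delta$-dimensional normed space qualify with $\kappa=3^\delta$. Metrics of doubling dimension $\delta$ qualify with $\kappa=2^\delta$.

**Theorem 3.** *There is a constant $K=K(\kappa,\delta)$ with the following property. Let $t\ge1$ be an integer, let $\beta>1$, and let $k\ge K(6t\beta)^\delta$. On every metric input of dimension $(\kappa,\delta)$, PACk with the size rule has*

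$$T\le\lceil L/t\rceil\,\big(1+\lfloor\log_\beta\Delta\rfloor\big).$$

To prove it, we must bound the number of clusters in a ball. Separation alone does not do this, since arbitrarily many disjoint sets can have almost the same spatial distribution and still have large average distances. We therefore use the way AHC built them.

For $0<\sigma\le\theta$, let $\Pi_\sigma$ be the frontier that generates exactly the nodes of height at most $\sigma$. Its distinct members are at distance greater than $\sigma$.

**Lemma 8.** *There is $K=K(\kappa,\delta)$ such that, on inputs of dimension $(\kappa,\delta)$, for every item $p$ and all $R\ge\sigma$, at most $K(R/\sigma)^\delta$ members $X$ of $\Pi_\sigma$ have $d(p,X)\le R$.*

*Proof.* Let $N\le n$ be the largest number of members of $\Pi_\sigma$ within distance $2\sigma$ of $p$, over all $\sigma$ and $p$. By (2), each $X\in\Pi_\sigma$ has an item $c_X$ with $d(c_X,X)\le\sigma$. If $d(p,X)\le R$, then $d(p,c_X)\le2R$. Cover the ball of radius $2R$ about $p$ by balls of radius $\sigma$. Each such $X$ is within $2\sigma$ of one of their centers, so

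$$\#\{X\in\Pi_\sigma:d(p,X)\le R\}\le\kappa(2R/\sigma)^\delta N.\tag{6}$$

It remains to bound $N$ in terms of $\kappa$ and $\delta$. Choose $p,\sigma$ attaining $N$, scale so that $\sigma=1$, and consider the $N$ members $X$ with $d(p,X)\le2$.

*Half of them have small self-distance.* Each $X$ is a union of members of $\Pi_{1/2}$. Call such a part *near* if it is within distance 4 of $p$. By Markov's inequality, near parts hold at least half the items of $X$. By (6), there are at most $\kappa16^\delta N$ near parts in total. So at least $N/2$ of the sets $X$ have at most $m=2\kappa16^\delta$ near parts. Call these sets *good*.

By Cauchy–Schwarz, two independent items of a good $X$ lie in the same part with probability at least $1/(4m)$. In that event their smallest common node has height at most $1/2$. So (2) gives $d(X,X)\le1-\gamma$, where $\gamma=1/(8m)$. For distinct good $X,X'$ it follows that

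$$d(X,X')-d(X,X)>\gamma.\tag{7}$$

*Few sets can satisfy (7).* Put $\alpha=\gamma/15$ and $J=\lceil\kappa\alpha^{-2\delta}\rceil$. Split the ball of radius $1/\alpha$ about $p$ into at most $J$ cells, each within distance $\alpha$ of a center. The *signature* of $X$ consists of $\lfloor d(p,X)/\alpha\rfloor$ and, for each cell, $\lfloor J\mu/\alpha\rfloor$, where $\mu$ is the fraction of $X$ in that cell.

Suppose distinct good $X,X'$ have the same signature. The function $g(v)=d(X,v)-d(p,v)$ is 2-Lipschitz, and $|g|\le d(p,X)\le2$. We have

$$d(X,X')-d(X,X)=\big(d(p,X')-d(p,X)\big)+\big(\mathbb E_{v\in X'}g(v)-\mathbb E_{v\in X}g(v)\big).$$

The first bracket is at most $\alpha$. We bound the second in three parts.

- At most a $2\alpha$ fraction of each set lies outside the cells. These items contribute at most $8\alpha$ in total.
- Moving the remaining items to the centers of their cells changes the bracket by at most $4\alpha$.
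- The fractions in each cell differ by at most $\alpha/J$, so what remains is at most $2\alpha$.

The total is at most $15\alpha=\gamma$, contradicting (7). Good sets thus have distinct signatures, and $N\le2(2/\alpha+1)(J/\alpha+1)^J$. □

*Proof of Theorem 3.* Suppose all nodes of height at most $\sigma>0$ are generated in the current frontier $F$. Let $C$ be ungenerated, with $\eta=\eta(C)\le\beta\sigma$ and $len(C,F)\le t$. Then $\sigma<\eta\le\theta$. We claim that the iteration generates $C$.

By (2), some item $p$ has $d(p,C)\le\eta$. By Lemma 3, all base members are within $2t\eta$ of $p$, and hence within $R=4t\eta$ of each other. Every member within $R$ of a base member is within $6t\beta\sigma$ of $p$.

Each member of $F$ is a union of members of $\Pi_\sigma$, one of which is at least as close to $p$. By Lemma 8, at most $K(6t\beta)^\delta\le k$ members of $F$ are within $6t\beta\sigma$ of $p$. So each base member has fewer than $k$ other members within distance $R$. It lists all of them, and its wildcard is at least $R$. For the same reason, the partition of a hub in the base contains the base. Lemma 5 proves the claim.

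Prerequisites have no greater height. By induction on $i$, the next $i$ iterations therefore generate every node with height at most $\beta\sigma$ and $len$ at most $it$. After $\lceil L/t\rceil$ iterations we may replace $\sigma$ by $\beta\sigma$. Starting with $\sigma$ just below the least merge height, $1+\lfloor\log_\beta\Delta\rfloor$ such phases cover all heights. □

**Corollary 1.** *Fix $(\kappa,\delta)$, and let $k$ be sufficiently large. On inputs of that dimension, the size rule stores $O(k^2)$ distances per partition and has*

$$T=O\big((1+L/k^{1/\delta})\log2\Delta\big).$$

*If also $k\ge n^{\Omega(1)}$ and $\Delta\le n^{O(1)}$, then $T=O(1+L/k^{(1-\varepsilon)/\delta})$ for every fixed $0<\varepsilon<1$.*

*Proof.* Apply Theorem 3 with $\beta=2$ and with $\beta=k^{\varepsilon/\delta}$, respectively, taking the largest permitted $t$. □

In the second regime, a constant number of iterations suffices even when MutualNN needs $k^{(1-\varepsilon)/\delta}=n^{\Omega(1)}$ of them.

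## 5 LOWER BOUNDS

We now test the upper bounds against explicit inputs. These results concern PACk and its partitioning rules, not arbitrary distributed algorithms.

**Theorem 4.** *For every integer $L\ge1$, there are metric inputs of depth $L$ with the following properties.*

*(a) For $\rho=2t$, with $t$ a positive integer, an input with $\Delta<2$ on which the radius rule takes exactly $\lceil L/t\rceil$ iterations.*

*(b) For any $\rho>1$, an input with $n=4L$ on which the radius rule takes at least $L/(2\rho+1)$ iterations.*

*(c) For integers $\delta,k\ge1$, an input with $\Delta<2$ and dimension $(\kappa(\delta),\delta)$ on which every rule with at most $k+1$ members per partition takes at least $L/(\delta k^{1/\delta})$ iterations. If $\delta\ge k$, every such rule takes at least $L$ iterations.*

*(d) For any $\rho>1$ and even $L$, an input with $\Delta\le(3\rho)^{L/2}$ on which the radius rule takes at least $L/2=\log_3n$ iterations.*

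Part (d) shows that the bound of [12] cannot be improved as a function of $L$ alone, so additive terms in Theorems 1 and 2 are necessary. Part (c) shows that Theorem 3 needs a dimension assumption.

*Proof.* Parts (a) to (c) share a construction. Let $H$ be a DAG with layers $1,\dots,L$ and edges from each layer to the next, in which every vertex above layer 1 has an incoming edge. Choose $\xi>0$ so small that $\lambda=1+(2L+2)\xi$ is below $3/2$; we shrink it further as needed.

For each vertex $v$ in layer $j$, create items $a_v,b_v,c_v,c'_v$, with the label of $b_v$ smaller than that of $a_v$. Join them by the following edges:

- $a_vb_v$, of length $1+2j\xi$;
- for each edge $u\to v$ of $H$, a *link* of length $1+(2j-1)\xi$ from $a_u$ to $b_v$, or to $a_v$ where specified;
- an edge of length $1+(2L+1)\xi$ from each of $c_v,c'_v$ to each of $a_v,b_v$;
- $c_vc'_v$, of length $\lambda$.

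Use the shortest-path metric and $\theta=1+2L\xi$. The items $c_v,c'_v$ are farther than $\theta$ from everything else. So is a merged pair $\{a_v,b_v\}$, because an item of another vertex is adjacent to at most one of its two items.

Centralized AHC therefore merges exactly the pairs $\{a_v,b_v\}$, layer by layer. The weight edges are exactly the edges of $H$. So the depth is $L$, and $\Delta<\lambda$. In any frontier, each member has two others within distance $\lambda$, so

$$r_{hub}(h)\le2\rho\lambda\quad\text{for every hub }h.\tag{8}$$

(a) Take $\lambda\le1+1/(5t)$, and let $H$ be a tree with its root in layer $L$. A vertex $v$ in layer $j>1$ has two in-neighbors if $j\equiv1\pmod t$, one linked to $a_v$ and one to $b_v$. Otherwise it has one in-neighbor, linked to $b_v$.

Suppose exactly the layers below $j\equiv1\pmod t$ are generated. By Lemma 7 with $\varepsilon=1/(5t)$, the next iteration generates all layers up to $j+t-1$. We show that it generates no pair $v$ in layer $j+t$, and hence none above.

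No item above layer $j$ has a mutual nearest neighbor, and in layer $j$ the hubs are the items $b_u$. A path from an item of any hub to layer $j+t$ must first reach an item $a_u$ of layer $j$. It must then visit both items of a pair in each of the next $t-1$ layers. So it has at least $2t$ edges.

The base of $v$ contains two $b$-items of layer $j$, one $2t$ edges below $a_v$ and one $2t$ edges below $b_v$. For each hub, all paths to one of these two items pass through both $a_v$ and $b_v$. That item is at distance at least $4t+1>2\rho\lambda$ from the hub. By (8), no partition contains the base.

(b) Let $H$ be a path and take $\lambda\le1+1/(4\rho)$. The base of a node of depth $m$ contains two items at distance at least $2m-1$. By (8), they share a partition only if $2m-1\le4\rho\lambda$, which gives $m\le2\rho+1$.

(c) Let the vertices of $H$ be the vectors $v\in\mathbb Z_{\ge0}^\delta$ with $\|v\|_1<L$. Put $v$ in layer $L-\|v\|_1$, with edges $v+e_i\to v$. Distances between items of $u$ and $v$ lie between $\|u-v\|_1$ and $3\|u-v\|_1+2$. Distinct items are at distance at least 1, and each vertex has four items. Covering by grid cubes thus gives dimension $(\kappa(\delta),\delta)$.

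Suppose no pair above layer $j$ is generated. A pair in layer $j+m$ then has at least

$$\binom{m-1+\delta}{\delta}\ge\frac{m^\delta}{\delta!}$$

cone nodes, and twice as many base members. It can be generated only if this binomial coefficient is at most $k$, which forces $m\le\delta k^{1/\delta}$. If $\delta\ge k$, the coefficient already exceeds $k$ for $m=2$.

(d) Put $m=L/2$ and $M=3\rho$. The items are the $m$-digit ternary numbers, labeled by value. Two items are at distance $M^j$ if their most significant differing digit is in position $j\in\{1,\dots,m\}$. Let $\theta=M^m$.

A *$j$-block* consists of all items with given digits above position $j$. AHC forms it by merging its first two $(j-1)$-blocks and then adding the third. All labels in the third are larger than those in the first two, so there are no weight edges. The depth is therefore $2m$, and $\Delta=M^{m-1}$.

If every member lies in a $(j-1)$-block, all hub radii are at most $2\rho M^j<M^{j+1}$. After one more iteration, every member thus lies in a $j$-block. So $m=\log_3n$ iterations are needed. □

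## 6 RELATED WORK

The closest work is that of Wang et al. [12]. The algorithm, both partitioning rules, the Cluster DAG and the correctness theorem are theirs. Their proof of the factor two bounds distances in cones of depth two, and Lemma 3 extends that step to any depth.

Merging mutual nearest neighbors goes back to the nearest-neighbor chain method [3], whose chains we use in Lemma 4. Ding and He [7] and Sumengen et al. [10] perform such merges in parallel. The latter show that linearly many rounds can be needed even for a dendrogram of logarithmic height. Lu et al. [8] merge exactly inside image chunks, which grow until one covers the input. TeraHAC [6] merges inside partitions and has an exact mode; that paper evaluates its number of rounds experimentally.

Another line of work studies parallel depth on similarity graphs. Exact average linkage is P-complete there, while a $(1+\varepsilon)$-approximation has polylogarithmic depth [5]. The exact problem is CC-hard on trees, and is in NC on paths of polynomial aspect ratio [2]. Bateni et al. [1] use packing properties of centroid and Ward's linkage to obtain approximate parallel algorithms in low dimension. Lemma 8 plays the corresponding role for exact average linkage.

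Several general techniques are borrowed. The geometric phases in Theorem 3 are standard [1, 5]. Simulating many rounds locally is known as round compression [4]. The backward tracing in Theorem 2 is in the spirit of Toom's stability argument [11] and of witness trees [9].

## 7 CONCLUSION

On metric inputs, the worst-case saving of PACk with radius factor 10 is a factor of five, up to an additive $O(\log\Delta)$ iterations. A large radius factor $\rho$ saves a factor $\Theta(\rho)$, up to an additive $\log_2n$. In fixed dimension $\delta$ and for bounded $\Delta$, the size rule with large $k$ takes $O(1+L/k^{1/\delta})$ iterations, which is optimal among partitioning rules of that size. We leave open whether the factor five holds with an additive $O(\log n)$, and whether another rule of size $k$ avoids the factor $\log2\Delta$.

## REFERENCES

[1] M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

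[2] M. Bateni, L. Dhulipala, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. It's hard to HAC with average linkage! arXiv:2404.14730, 2024.

[3] J.-P. Benzécri. Construction d'une classification ascendante hiérarchique par la recherche en chaîne des voisins réciproques. *Cahiers de l'analyse des données*, 7(2):209–218, 1982.

[4] A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, and P. Sankowski. Round compression for parallel matching algorithms. In *STOC*, 2018.

[5] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, and J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. arXiv:2206.11654, 2022.

[6] L. Dhulipala, J. Lee, J. Łącki, and V. Mirrokni. TeraHAC: Hierarchical agglomerative clustering of trillion-edge graphs. arXiv:2308.03578, 2023.

[7] C. Ding and X. He. Cluster aggregate inequality and multi-level hierarchical clustering. In *PKDD*, pages 71–83, 2005.

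[8] R. Lu, A. Zlateski, and H. S. Seung. Large-scale image segmentation based on distributed clustering algorithms. arXiv:2106.10795, 2021.

[9] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[10] B. Sumengen, A. Rajagopalan, G. Citovsky, D. Simcha, O. Bachem, P. Mitra, S. Blasiak, M. Liang, and S. Kumar. Scaling hierarchical agglomerative clustering to billion-sized datasets. arXiv:2105.11653, 2021.

[11] A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*. Dekker, 1980.

[12] Y. Wang, V. Narasayya, Y. He, and S. Chaudhuri. PACk: An efficient partition-based distributed agglomerative hierarchical clustering algorithm for deduplication. *PVLDB*, 15(6):1132–1145, 2022.
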